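# No Encrypt-Once Rule Matching from Generic Groups, Hashing and Non-Nested Garbled Circuits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An untrusted site can apply secret conjunctive rules to secret records if every record/rule pair is encrypted afresh. Could each record and each rule be encrypted just once? We prove that this is impossible at polynomial cost when all security comes from a random oracle, a pairing-free generic group, and one-time garbled circuits with hash and group gates. In our model the encoders are stateless, garbled circuits are sent openly and are not nested, and the attacker is limited in queries but not in computation. The model covers the use of garbling by which Döttling and Garg obtained identity-based encryption. We show that it admits no collusion-resistant attribute-based encryption for conjunctions, even with a private key and a constant decryption error.

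**Keywords:** Privacy, Attribute-based encryption, Generic groups, Garbled circuits, Lower bounds

## 1. INTRODUCTION

A government site $G$ has screening rules, a data site $D$ has passenger records, and neither may see what the other holds. Kantarcıoğlu and Clifton [14] let an untrusted third site $C$ do the matching. They use a shared pseudo-random generator, symmetric encryption and commutative encryption, with encrypted circuits as an alternative. Their protocol encrypts the rules again for every record, and each record again for every rule. They ask for lower bounds on the cost of privacy.

The natural way to save is to encrypt everything once and let $C$ combine any rule with any record. As noted in [14], a fixed encrypted rule set shows $C$ how often each rule fires. Suppose we accept that loss, and keep only one requirement: a record on which *no* rule fires must stay private.

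This can be achieved with pairings [4]. We show that the tools of [14], used generically, cannot achieve it. In the ideal model of Section 2.1, with stateless encoders, we prove the following.

- Let each rule test $s$ of $v$ attributes over a large alphabet, with $s$ constant. A secure scheme must cost $\binom vs^{\Omega(1)}$. This is within a polynomial of encrypting each record separately for every set of $s$ attributes.
- Every polynomial-cost scheme for arbitrary conjunctions can be broken with polynomially many queries.
- The same holds for attribute-based encryption (ABE), hidden-vector encryption, fuzzy identity-based encryption and collusion-resistant bit-fixing pseudorandom functions. The encryption key may be public or private.

The attack does not recover the key. From matches between other rules and other records, it learns a short program that behaves like a rule that was never issued.

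## 2. RELATED WORK

ABE can be built from pairings [10] and from lattices [8]. Public-key ABE implies identity-based encryption (IBE), which cannot be built from black-box trapdoor permutations [3] or from generic groups [17; 19; 21]. Further public-key separations appear in [9; 15].

These results leave two gaps. First, they say nothing about private keys, where IBE follows from any pseudorandom function. Second, Döttling and Garg [6] bypassed the generic-group barrier for IBE by garbling circuits that perform group operations. We know of no earlier barrier to building ABE by their technique, even with public keys. Garg, Hajiabadi, Mahmoody and Mohammed [7] limit a weaker form of garbling: circuits with random-oracle gates do not yield public-key encryption.

For private keys, Hajiabadi, Langrehr, O'Neill and Wang [12] separate inner-product functional encryption from random oracles. That primitive does exist in pairing-free groups [1]. Hajiabadi, Langrehr and Wang [13] rule out its *function-hiding* version in generic groups. Our theorem asks a scheme to hide neither its rules nor its attributes, and it allows garbling.

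Hair and Sahai [11] construct witness encryption in generic groups, and derive ABE under an additional computational assumption. There is no conflict, since assumptions outside the ideal model give no protection against our attacker.

We borrow several ideas. Collecting keys until a new one holds no surprises goes back to [3], and tracking linear relations among group elements is standard [17; 20; 21]. Sample runs are used to remove ideal oracles from programs in [5; 16; 18]. We also use Occam's razor [2]. The new ingredients are the arrangement of training records, the "core" subspace that keeps a forged rule short, and the treatment of garbled circuits with group gates.

### 2.1 Generic Groups and Garbled Circuits

Let $\lambda$ be the security parameter, $p\ge2^\lambda$ a prime, and $\ell\ge\lambda+\log_2p$. There are three tools.

**Hashing.** $H:\{0,1\}^*\to\{0,1\}^\lambda$ is a random function.

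**The group.** As in Shoup's model [20], $\sigma:\mathbb F_p\to\{0,1\}^\ell$ is a random injection. Its values are *names*, and other strings are *invalid*. Everyone knows $\sigma(1)$ and can query
$$\mathrm{Lin}(a,A,a',A')=\sigma\big(a\,\sigma^{-1}(A)+a'\sigma^{-1}(A')\big).$$
The answer is $\bot$ if $A$ or $A'$ is invalid. Algorithms may process names as arbitrary bit strings. Exponentiation gives commutative encryption.

**Garbling.** An encoder may output a *sealed circuit*. Its description consists of a circuit with Boolean, $H$ and Lin gates, and two distinct labels for each input wire, all chosen by the encoder. A tuple $w$ is *accepted* if it has one label for each input wire. The holder does not see the description, but can make two queries.

- $\mathrm{Eval}(w)$ returns the circuit's output if $w$ is accepted.
- $\mathrm{Open}(w,w')$ returns the description if $w\ne w'$ and both are accepted.

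In all other cases these queries reject. Open is used only by the attacker. It expresses, in the spirit of [7], that garbling promises nothing once two inputs are available. A sealed circuit cannot create or evaluate another one.

## 3. ENCRYPT-ONCE MATCHING

We state the theorem, develop two bookkeeping tools, describe the attack, and then prove that it works.

### 3.1 Problem Statement

A record is a vector $x\in\Sigma^v$. An *$s$-rule* $y$, with $s\ge1$, consists of a set $I$ of $s$ attributes and values $(y_i)_{i\in I}$. It *fires* on $x$ if $x_i=y_i$ for all $i\in I$.

Sites $D$ and $G$ share a random string $\kappa$ and keep no other state. An *encoding* is a bit string together with a list of sealed circuits. A scheme has three oracle algorithms.

- $\mathrm{Rec}(\kappa,x,\mu)$ encodes a record with a secret bit $\mu$.
- $\mathrm{Rule}(\kappa,y)$ encodes a rule.
- $\mathrm{Match}(K,c)$ takes a rule encoding and a record encoding, and outputs a bit.

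The encoders are randomized. Match is deterministic, since its coins can be placed in $c$.

The scheme has *error* $\eta$ if, whenever $y$ fires on $x$, Match outputs $\mu$ with probability at least $1-\eta$ over the oracles, key and coins. It has *cost* $d$ if $d$ bounds $v$, $\ell$, the number and length of each algorithm's queries, and the length of each encoding, including circuit descriptions. Running time is unrestricted.

An attacker names in advance a challenge record $x^*$, some other records with their bits, and some rules that do not fire on $x^*$. It receives their encodings, where $x^*$ carries a random bit $\mu^*$. It *wins* if it outputs $\mu^*$. A family of schemes is *secure* if every attacker with polynomially many encodings and queries wins with probability at most $1/2+o(1)$.

**THEOREM 3.1.** *There is an absolute constant $\gamma$ with the following property. Let $0<\varepsilon\le1/2$, and consider a scheme for $s$-rules, in the model of Section 2.1, with cost $d$ and error $\eta$. Suppose that*
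$$\binom vs\ge(d/\varepsilon)^\gamma\qquad\text{and}\qquad|\Sigma|\ge(d/\varepsilon)^\gamma .$$
*Then an attacker with at most $(d/\varepsilon)^{\gamma s}$ encodings and queries, and unlimited computation, wins with probability at least*
$$1-\eta-\varepsilon-(d/\varepsilon)^{\gamma s}2^{-\lambda}.$$

We prove this with $O(\varepsilon)$ in place of $\varepsilon$ and with $1/\varepsilon$ an integer. Rescaling gives the stated form. Call a quantity *negligible* if it is at most $(d/\varepsilon)^{O(s)}2^{-\lambda}$. We omit negligible terms from probabilities and expectations. Table 1 lists the parameters.

**Table 1: Parameters**

| Symbol | Value | Purpose |
|---|---|---|
| $t$ | $2d^2$ | Queries in one run of Match |
| $M$ | $t/\varepsilon$ | Runs for each requested rule |
| $R$ | $M^3$ | Density threshold for the core |
| $P$ | $7MtR$ | Length of a list of substitutions |
| $S$ | $MP/\varepsilon$ | Usage threshold for the core |
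| $g$ | A prime $\Theta(Pd/\varepsilon^2)$ | Training records for each rule |
| $T$ | $g^{s+1}$ | All training records |
| $N$ | $MtST/\varepsilon$ | Training rounds |
| $r$ | $d/\varepsilon$ | Forged rules |

The constant in $g$ is a sufficiently large absolute constant. In particular, $g>v$.

### 3.2 Logs of Garbled Circuits

The attacker keeps a *log* for each encoding. For each sealed circuit, the log holds nothing, or one accepted tuple with its output (a *stored pair*), or the description. In a run of Match with this log, a query $\mathrm{Eval}(w)$ is handled as follows.

1. If the log has the description, check $w$ and evaluate the circuit *inline*, gate by gate.
2. If it has a stored pair for $w$, return the stored output.
3. If it has nothing, ask $\mathrm{Eval}(w)$, and store the pair if $w$ is accepted.
4. If it has a stored pair for $w_0\neq w$, ask $\mathrm{Open}(w_0,w)$. If this rejects, reject. Otherwise store the description and evaluate inline.

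In the first two cases the log *settles* the query. A change to a log is a *discovery*, and each log has at most $2d$ discoveries. A run makes at most $t$ queries to $H$ and Lin, counting inline gates.

The *footprint* of an encoding consists of the hash arguments and Lin answers that occur while it is created, or while one of its stored pairs is evaluated. It has at most $d+d^2\le t$ members.

### 3.3 Tables and Forecasts

The attacker also keeps a *table*. It *lists* some hash arguments with their values, some invalid strings, and some names. Each listed name $A$ has a vector $u_A$, and these vectors span an $\mathbb F_p$-space $V$. There is always a linear map $\varphi:V\to\mathbb F_p$, unknown to the attacker, with
$$\sigma(\varphi(u_A))=A .$$
Distinct names therefore have distinct vectors. Initially only $\sigma(1)$ is listed, with vector $e$.

To *record* a hash query, list it. To record $\mathrm{Lin}(a,A,a',A')$, first test the validity of $A$ and $A'$ with Lin and list them, giving each newly listed name a new basis vector. If both are valid, let $A''$ be the answer and put $u=au_A+a'u_{A'}$.

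- If $A''$ is unlisted, list it with vector $u$.
- If $A''$ is listed with a different vector, replace $V$ by $V/\langle u-u_{A''}\rangle$. This event is a *relation*.

The attacker can obtain the name $\sigma(\varphi(u))$ of any $u\in V$ by a sequence of Lin queries. It discards the intermediate names, so we treat this as one query and record its answer in the same way.

An unlisted member of a footprint is *hidden*, and listing it is an *exposure*. A *surprise* is an exposure, a relation or a discovery.

The *forecast* of a procedure is a simulation that makes no queries. It works on a scratch copy of the table, as follows.

- Listed hash arguments and vectors get their listed answers.
- Other hash arguments and vectors get fresh uniform answers, which are then listed.
- Unlisted strings are treated as invalid.
- Eval queries that the logs do not settle are rejected.

**LEMMA 3.2.** *Condition on all coins and oracle answers so far, including those of the encoders and those inside sealed circuits. A recorded execution can be coupled with its forecast so that, except with negligible probability, they agree unless the execution has a surprise.*

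PROOF. Every hash argument and name produced so far is listed or hidden. The value of $H$ elsewhere is uniform. The name of any other group element is uniform up to a negligible error. A string that has not been produced as a name is valid with negligible probability, because $p/2^\ell\le2^{-\lambda}$.

Now consider a query that is not a surprise. A listed hash argument or vector receives its listed answer. An unlisted hash argument is not hidden, so its value is fresh. An unlisted Lin argument is not hidden, so it is invalid. An unlisted vector leads to neither a listed nor a hidden name, so its name is fresh. An unsettled Eval query is rejected. Couple the answers one query at a time. ∎

### 3.4 Protocol for Forging a Rule

**Training records.** Identify the attributes with distinct elements of $\mathbb F_g$. Take an array of symbols $a_i(j)\in\Sigma$, indexed by attributes $i$ and by $j\in\mathbb F_g$. Each of the $T$ polynomials $f$ of degree at most $s$ defines a record
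$$x_f=\big(a_i(f(i))\big)_i .$$

A *pattern* $\pi=(I,\alpha)$ consists of a set $I$ of $s$ attributes and a vector $\alpha\in\mathbb F_g^I$. It defines the rule $y_\pi=(a_i(\alpha_i))_{i\in I}$. Its *line* is the set of the $g$ polynomials with $f|_I=\alpha$. The rule $y_\pi$ fires on $x_f$ for every $f$ on the line. Two polynomials on a line differ at every attribute outside $I$, since their difference already has $s$ roots.

There are $\binom vs g^s$ patterns but only $g^{s+1}$ records. A small fraction of the rules will therefore exhaust the surprises that the records can cause.

**The core.** The attacker maintains a subspace $W\subseteq V$, initially $\langle e\rangle$. After a relation, $W$ is replaced by its image. At the end of each round it is enlarged in two steps.

(a) Add the vector of every name that has been *used* in $S$ rounds. A name is used if it occurs in a recorded run, or is tested as an alias in Protocol 1.

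(b) While some subspace $\Lambda\supsetneq W$ has more than $R\dim(\Lambda/W)$ listed vectors outside $W$, replace $W$ by $\Lambda$.

**Proposals.** A *proposal* has three parts.

- A string and a log, standing for a rule encoding. They obey the size bound $d$ but need not be genuine.
- At most $P$ pairs $(z,h)$. The $z$ are distinct unlisted hash arguments of length at most $d$, and $h\in\{0,1\}^\lambda$.
- At most $P$ pairs $(A,u)$. The $u$ are distinct unlisted vectors in $W$. The *aliases* $A\in\{0,1\}^\ell$ are distinct, and none is listed as invalid or listed with a vector in $W$.

To *instantiate* a proposal, obtain the real name $A^\circ$ of $u$ for each pair $(A,u)$. This gives a *matcher* $F$, which runs Match on the proposed string and a given record encoding, with three changes.

- Eval queries to the rule's circuits are answered from the proposed log, and rejected if unsettled.
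- $H(z)$ is answered by $h$.
- In Lin queries, an argument $A$ is replaced by $A^\circ$, and an answer $A^\circ$ by $A$.

The substitutions also apply to inline gates. The record's circuits are handled with a log as in Section 3.2. When a matcher's run is recorded, we record the queries that reach the real oracles.

A matcher does not refer to the table, and is described by $O(Pd)$ bits.

Let $c_f$ encode $x_f$ with bit $\mu_f$. The *score* of a proposal for $\pi$ is the probability that the forecast of "instantiate, then run on $c_f$" outputs $\mu_f$, for uniform $f$ on the line of $\pi$. A proposal of highest score is *best*, with ties broken in a fixed way. Finding it needs no queries.

---

**Protocol 1: Forging a rule $y$ with attribute set $I$**

1. Choose $\alpha\in\mathbb F_g^I$ uniformly and put $\pi^*=(I,\alpha)$. Plant $a_i(\alpha_i)=y_i$ for $i\in I$. Choose all other array entries independently and uniformly.
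2. For every $f$, request an encoding $c_f$ of $x_f$ with a random bit $\mu_f$. Start a new table and empty logs.
3. Choose $\tau\in\{1,\dots,N\}$ uniformly and perform $\tau-1$ rounds. In each, draw a uniform pattern $\pi$, do one of the following, and then enlarge the core.
   - *Rule round*, with probability $1/M$. Request an encoding $K$ of $y_\pi$ and start its log. Record $M$ runs of $\mathrm{Match}(K,c_f)$, with independent uniform $f$ on the line of $\pi$.
   - *Trial*, otherwise. Instantiate the best proposal for $\pi$ and run it on $c_f$, for one uniform $f$ on the line. Then query $H$ at each of its arguments $z$, and test the validity of each alias. Record all these queries.
4. Instantiate the best proposal for $\pi^*$ and output the matcher.

---

**Protocol 2: The attack**

1. Choose $x^*$ uniformly, obtain its encoding $c^*$, and start an empty log for it.
2. Choose $k\in\{1,\dots,r\}$ uniformly. Repeat $k$ times: choose a uniform set $I$ of $s$ attributes, forge the rule $x^*|_I$ by Protocol 1, and run the matcher on $c^*$, updating the log.
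3. Output the result of the last run.

---

All requests depend only on the attacker's coins, so they can be made in advance. For now we assume that they are all answered. We check at the end that they are legal.

### 3.5 A Good Proposal Exists

We study one call of Protocol 1 on its own. Its input $y$ is uniform, so the array is uniform, and $\pi^*$ is uniform and independent of the array. For the analysis, continue to $N$ rounds, using $\pi^*$ in round $\tau$. Then $\tau$ is a uniform index, independent of an $N$-round process with independent uniform patterns.

We use the following fact repeatedly. If an expected $n$ rule rounds have some property, then round $\tau$, given that it is a rule round, has it with probability $Mn/N$. For trials the corresponding bound is $2n/N$.

**LEMMA 3.3.** *The expected number of surprises is at most $6\varepsilon N$. The dimension of $W$ falls in at most $7\varepsilon N/M$ rounds, except with negligible probability.*

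PROOF. Each encoding accounts for at most $t$ exposures and $2d\le t$ discoveries. Barring a negligible event, $\dim V$ rises only at exposures. It falls at each relation, so relations are no more numerous than exposures. The expected number of encodings is $T+N/M\le2N/M$. The expected number of surprises is thus at most $6tN/M=6\varepsilon N$.

Next we bound the total dimension added to $W$. A round uses at most $3Mt+P\le2P$ names, so step (a) adds at most $2PN/S=2\varepsilon N/M$.

For step (b), count the names ever listed outside $W$. Runs contribute at most $3MtN$. Alias tests contribute only exposures, of which there are at most $t(T+N)$. Instantiation lists names inside $W$. The total is at most $5MtN$. A name that enters $W$ stays there, so step (b) adds at most $5MtN/R=5\varepsilon N/M$ dimensions.

The total fall in $\dim W$ cannot exceed the total rise. ∎

The next lemma converts a genuine rule encoding into a proposal that could have been made *before* the encoding was requested.

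Consider a rule round that starts with table $B$, space $V$ and core $W$. Pause it after fewer than $M$ runs, which we call the *warm-up*. Let $B'$ and $V'$ be the current table and space, and let $\iota:V\to V'$ be the natural map. Let $U\subseteq V'$ be spanned by $\iota(W)$ and the vectors of the names that occur in the warm-up. Call the next run the *probe*. It is *tame* if every name of $B'$ that it submits to Lin has its vector in $U$.

**LEMMA 3.4.** *Suppose that $\iota$ is injective on $W$ and that the warm-up changed no record's log. Let $q$ be the probability that the forecast of the probe from $B'$ is tame and outputs the correct bit. Then some proposal at the start of the round has score at least $q$, up to a negligible term.*

PROOF. Let $\mathcal A$ consist of the names of $B'$ with vectors in $U$, except those that $B$ lists with vectors in $W$.

We first bound $|\mathcal A|$. The warm-up has at most $Mt$ relations and involves at most $3Mt$ names. So $\Lambda=\iota^{-1}(U)$ satisfies
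$$\dim(\Lambda/W)\le\dim\ker\iota+\dim(U/\iota W)\le4Mt .$$
By step (b), at most $4MtR$ names of $B$ have vectors in $\Lambda\setminus W$. Adding the new names gives $|\mathcal A|\le4MtR+3Mt\le P$.

Define a random linear map $\psi:U\to W$. On $\iota(W)$ it is the inverse of $\iota$. It sends a basis of a complement of $\iota(W)$ to independent uniform multiples of $e$. For every fixed nonzero $u\in U$,
$$\Pr[\psi(u)=0]\le1/p. \tag{1}$$

Form a proposal from the string of $K$, its current log, the hash pairs of $B'$ that are not in $B$, and the pairs $(A,\psi(u_A))$ for $A\in\mathcal A$. Here $u_A$ is the vector in $V'$.

Draw the forecast of the probe independently of $\psi$. If it is tame, all the vectors it computes lie in $U$. Let $X$ consist of these vectors and the listed vectors of $B'$ in $U$. By (1), $\psi$ is injective on $X$ except with probability $|X|^2/p$, which is negligible. Assume injectivity.

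Every vector $w\in W$ listed in $B$ equals $\psi(\iota w)$, with $\iota w\in X$. Hence the vectors $\psi(u_A)$, $A\in\mathcal A$, are distinct and unlisted in $B$. The aliases are valid names, and none has a vector in $W$. So the proposal is allowed.

Couple the proposal's forecast with that of the probe, letting $\psi(u)$ correspond to $u$. When the probe computes a vector $u$, there are three cases.

- If $u=u_A$ with $A\in\mathcal A$, the matcher receives $A^\circ$ and passes $A$ to Match.
- If $u$ belongs to another name of $B'$, then $B$ lists that name with vector $\psi(u)$.
- If $u$ is unlisted in $B'$, then by injectivity $\psi(u)$ is neither listed in $B$ nor instantiated. Give both the same fresh name. Repeated vectors also correspond, by injectivity.

Arguments correspond in the same way, and strings that the probe treats as invalid are invalid in both forecasts. The only exceptions are accidental equalities with fresh random names, which are negligible. Hash values and logs agree by construction. So Match sees the same answers in both forecasts.

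The average score over $\psi$ is therefore at least $q$, up to a negligible term, and some choice of $\psi$ attains the average. ∎

**LEMMA 3.5.** *The expected score of the best proposal for $\pi^*$ is at least $1-\eta-16\varepsilon$.*

PROOF. This score is independent of the type of round $\tau$, so condition on a rule round. Choose the length of the warm-up uniformly from $\{0,\dots,M-1\}$. We bound five bad events.

1. *The warm-up changes a record's log.* This happens in at most $2dT$ rounds, so its probability is at most $2dTM/N\le\varepsilon$.

2. *The map $\iota$ is not injective on $W$.* By Lemma 3.3 the probability is at most $7\varepsilon$.

3. *The probe has a surprise.* The probe is a uniformly chosen one of the $M$ runs, so Lemma 3.3 gives at most $6\varepsilon$.

4. *The probe submits a valid name that it has not yet received from Lin, that did not occur in the warm-up, and that was not in the core when the round began.*

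   Consider on their own the creation of $c_f$, the creation of $K$, and the probe, including the gates inside its evaluations. Except with negligible probability, every valid name submitted in this computation is $\sigma(1)$ or an earlier Lin answer in it. So the name in question lies in the footprint of $K$ or of $c_f$.

   At most $t$ of the $M$ runs contain the round's first occurrence of a name from the footprint of $K$. The records' footprints have at most $tT$ names, and by step (a) each is used in at most $S$ rounds before it enters the core. The probability is thus at most $t/M+MtTS/N=2\varepsilon$.

5. *The probe outputs the wrong bit.* It is an honest run of a firing rule, so the probability is at most $\eta$.

If none of these events occurs, induction on the probe's queries shows that it is tame. It is also correct and free of surprises. Now condition on the history through the warm-up. Whenever events 1 and 2 are absent, Lemmas 3.2 and 3.4 show that the best score is at least the conditional probability of such a probe. Take expectations. ∎

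### 3.6 Success of the Attack

Two obstacles remain. The matcher must work on a record outside its training set. It must also work with the log of $c^*$, which may hold a stored pair where a training log holds a description, or the reverse. This matters because substitutions do not reach inside a sealed circuit.

An *example* is a triple $(c,\mu,Z)$ consisting of a record encoding, its bit, and a genuine log for it. A matcher *passes* the example if its run on $c$ with log $Z$ makes a discovery or outputs $\mu$.

Let $Z^*$ be the log of $c^*$ just before the last repetition in Protocol 2. Let $F$ be the matcher forged in that repetition, and apply Section 3.5 to this call of Protocol 1.

For the analysis only, give each training record a second log $Z_f$, generated as $Z^*$ is. That is, run Protocol 2 with $(x_f,c_f)$ in place of $(x^*,c^*)$, and stop before its last repetition. Use the same oracles and key, but fresh coins and fresh requested encodings. These executions do not affect the training and are not part of the history in Lemma 3.2.

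**LEMMA 3.6.** *For uniform $f$ on the line of $\pi^*$, the matcher $F$ passes $(c_f,\mu_f,Z_f)$ with probability at least $1-\eta-O(\varepsilon)$.*

PROOF. Condition on round $\tau$ being a trial, so that it runs $F$ on $c_f$ with the training log. By Lemma 3.3, the trial has a surprise with probability at most $12\varepsilon$. By Lemmas 3.2 and 3.5, it outputs $\mu_f$ without a surprise with probability at least $1-\eta-O(\varepsilon)$.

Consider the true evaluations of all pairs stored in some $Z_f$, or ever stored in the training log of a record. Let $E$ be the set of hash arguments, Lin argument strings and Lin answers in these evaluations. Then
$$|E|\le2T\cdot d\cdot3d=3tT .$$
A trial *interferes* if one of the strings $z$, $A$ or $A^\circ$ of its matcher belongs to $E$. A fixed string can play each of these roles only rarely.

- It serves as $z$ in at most one trial, since it is listed afterwards.
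- It serves as $A^\circ$ in at most one trial without a surprise. Once listed, it can be the name of an unlisted vector only through a relation.
- It serves as an alias in at most $S$ trials. By then it is listed as invalid or has entered the core.

So at most $3tT(S+2)$ trials interfere without a surprise. Round $\tau$ is one of them with probability at most $6tT(S+2)/N=O(\varepsilon)$.

Suppose that the trial outputs $\mu_f$, has no surprise and does not interfere. Suppose also that the run with $Z_f$ makes no discovery. We compare the two runs, one query of Match at a time. Their answers could differ only at an accepted Eval query to a circuit of $c_f$, and both logs settle such a query.

If both runs evaluate inline, they use the same substitutions and agree. Otherwise one of them uses a stored pair. No substitution touches the true evaluation of that pair, so both runs obtain its true output. Hence the run with $Z_f$ also outputs $\mu_f$. ∎

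PROOF OF THEOREM 3.1. Fix the oracles, the key $\kappa$, the last forged rule $y$, and $\pi^*$. Then $x^*$ is uniform among the records on which $y$ fires.

The $g$ records on the line of $\pi^*$ use disjoint array entries outside the attributes of $y$. So they are independent, each with the same distribution as $x^*$. It follows that their examples $(c_f,\mu_f,Z_f)$ are independent samples from the distribution of $(c^*,\mu^*,Z^*)$. Under this conditioning, the challenge example is also independent of $F$.

With the oracles fixed, passing depends only on the matcher and the example. There are $2^{O(Pd)}$ matchers. By Hoeffding's inequality and a union bound, except with probability
$$2^{O(Pd)}\exp(-2\varepsilon^2g)\le\varepsilon ,$$
every matcher passes a fresh example with probability at least its pass rate on the line minus $\varepsilon$. This applies to $F$, however it was chosen. By Lemma 3.6, $F$ passes $(c^*,\mu^*,Z^*)$ with probability at least $1-\eta-O(\varepsilon)$.

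If Protocol 2 were continued for all $r$ repetitions, at most $2d$ of them would make a discovery in the log of $c^*$. Since $k$ is uniform, the $k$-th does so with probability at most $2d/r=2\varepsilon$. Therefore the attack outputs $\mu^*$ with probability at least $1-\eta-O(\varepsilon)$.

It remains to check legality. Suppose that, in a call of Protocol 1, no unplanted entry $a_i(j)$ equals $x_i^*$. Then $\pi^*$ is the only pattern whose rule fires on $x^*$. Also, no training record equals $x^*$, because $s<v$. So some request is illegal with probability at most
$$r\left(\frac{vg}{|\Sigma|}+\frac{N}{\binom vs g^s}\right)=\frac{rvg}{|\Sigma|}+\frac{rMtSg}{\varepsilon\binom vs}.$$
Each of $r,v,M,t,S,g$ is bounded by a fixed power of $d/\varepsilon$, independent of $s$. For large enough $\gamma$ this probability is at most $\varepsilon$, and in that event the attacker gives up. The attacker's resources are counted at the start of Section 4. ∎

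## 4. COST ANALYSIS

The attack requests at most $1+r(T+N)$ encodings. A table holds $O(NP)$ names, so obtaining the name of a vector takes $O(NP)$ queries. The whole attack makes $O(rN^2P^2)$ queries. Both counts are $(d/\varepsilon)^{O(s)}$, as Theorem 3.1 requires. For constant $s$ they are polynomial.

**COROLLARY 4.1.** *Fix $s$ and let $|\Sigma|\ge\binom vs$. In the model of Section 2.1, a secure family of schemes for $s$-rules, with error at most $1/3$ and cost polynomial in $\lambda$, has*
$$d\ge\tfrac1{20}\binom vs^{1/\gamma}$$
*for all large $\lambda$.*

PROOF. Otherwise Theorem 3.1, with $\varepsilon=1/20$, gives a polynomial-query attacker that wins with probability at least $0.6$ for infinitely many $\lambda$. ∎

This bound is polynomially tight, and hashing alone attains it. Encode a rule as $(I,H(0,\kappa,I,y))$. To encode a record, choose a random $\lambda$-bit string $\nu$. Publish $\nu$ and, for each set $I$ of $s$ attributes, the bit $\mu$ masked by the first bit of
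$$H\big(1,I,H(0,\kappa,I,x|_I),\nu\big).$$
The challenge masks look uniform unless the attacker guesses the $\lambda$-bit key or an inner hash value, or $\nu$ repeats. With $q$ queries and encodings this has probability $O(q2^{-\lambda})$. The cost is $\binom vs\,\mathrm{poly}(\ell,v,\log|\Sigma|)$.

**COROLLARY 4.2.** *In the model of Section 2.1, none of the following has a stateless construction with polynomial cost and error at most $1/3$ that is secure against all attackers with polynomially many keys, ciphertexts and queries. This holds even for non-adaptive requests.*

1. *Encrypt-once matching of conjunctions of binary literals, where $C$ learns whether each rule fires and cannot distinguish records on which no issued rule fires (hidden-vector encryption).*
2. *Key-policy or ciphertext-policy ABE for conjunctions.*
3. *Fuzzy IBE, where decryption requires two sets to have a given overlap.*
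4. *Predicate encryption for the test $\langle x,y\rangle=0$ modulo a superpolynomial prime.*
5. *Collusion-resistant bit-fixing pseudorandom functions.*

*Items 1–4 are impossible with either public or private encryption keys.*

PROOF. Let $v=\lambda$ and $\Sigma=\{0,1\}^\lambda$. A record has $n=\lambda^2$ bits, and an $s$-rule is a conjunction of binary literals. Each primitive gives a scheme in the sense of Section 3.1 whose polynomial cost is independent of $s$.

1. Append $\mu$ to the record, and append the literal $\mu=1$ to every rule.
2. Key-policy ABE applies directly. For ciphertext-policy ABE, let the policy require all $n$ pairs $(i,x_i)$, and let the key hold every pair $(i,b)$ that the rule permits.
3. Use the same two sets, with threshold $n$.
4. The number of violated literals is the inner product of $(1,x)$ with a vector determined by the rule, and it is smaller than the modulus.
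5. Publish $x$, and mask $\mu$ with a bit of the function's value at $x$. The rule encoding is a constrained key.

For a public-key scheme, let $\kappa$ be the setup coins. Each encoder reruns the setup and appends the public parameters.

For a large enough constant $s$, the resulting scheme contradicts Corollary 4.1. ∎

## 5. CONCLUSIONS

The protocol of [14] pays for privacy by encrypting every record/rule pair separately. Our theorem shows that stateless sites cannot replace this with one polynomial-size encryption per item if their security rests only on hashing, generic groups and non-nested garbling. It also shows that the garbling technique that yields IBE from groups does not, in this model, extend to conjunctions.

The proof indicates why pairings help. In an ordinary group the number of surprises is linear in the number of encodings, so most matches are predictable. A pairing can create a new relation for every record/rule pair, and Lemma 3.3 then fails.

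Several questions remain. We have not treated stateful encoders, garbled circuits that are concealed or that create other garbled circuits, or an oracle that hashes into the group. The exponent $1/\gamma$ is small, and it would be useful to know whether the true cost is linear in $\binom vs$.
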